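# How Often Must One Re-plan in Stochastic Shortest Path with Linear Function Approximation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many stationary policies a learner must deploy in a linear mixture stochastic shortest path (SSP) problem. Let $d$ be the feature dimension, $B$ a bound on the optimal values, $c_{\min}$ a lower bound on the costs, and $H=B/c_{\min}$. With fewer than $d$ deterministic policies, the goal may never be reached. With $J\ge d$ policies, one episode can be completed with regret $\tilde O(BH^{2(d-1)/(J-d+1)})$ for fixed $d$ and $J$. This exponent is exact whenever $d\ge3$ is odd and $J$ is even. Over $K$ episodes, the number of policies necessary and sufficient for regret $\Gamma B\sqrt K$ is
$$\Theta\Big(d+\frac{d\log H}{\log(\Gamma K)}+d\log\Big(1+\frac{\log K}{\log\Gamma}\Big)\Big),$$
for every $\Gamma$ above a fixed polynomial in $d\log(KH)$. The known bound is $O(d\log(dKH))$. Its $\log K$ can thus be reduced to $\log\log K$, while its $\log H$ is nearly unavoidable, even with randomized policies.

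## 1 Introduction

In an SSP problem, an agent pays a cost at each step until it reaches a goal state. Unlike in a finite-horizon problem, a bad policy can keep an episode running forever. The agent may therefore have to change its policy merely to finish.

Min et al. (2022) introduced linear mixture SSPs, in which the transition kernel is linear in an unknown $d$-dimensional parameter. Their algorithm LEVIS re-plans when either a covariance determinant or the elapsed time doubles. They argue that both triggers are needed in their analysis, and bound the number of planning calls by $O(d\log(dKH))$ (their Section 4.1 and Lemma D.3). Later work brought the regret down to their $\Omega(dB\sqrt K)$ lower bound, up to logarithms, and kept the two triggers (Di et al., 2023).

We ask how much of this re-planning the problem itself requires, and what it costs to do less. To our knowledge this has not been studied. The doubling rules treat many short episodes and one long episode alike, but the two cases turn out to be very different.

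We prove the following.

- **An algorithm.** Our algorithm RARE attains the optimal leading regret term $\tilde O(dB\sqrt K)$ with a number of policies that grows only as $\log\log K$ (Theorem 5.1).
- **The price of a policy budget.** With $J$ policies, the regret of one episode has exponent $2(d-1)/(J-d+1)$ in $H$ (Theorems 5.2 and 6.1). For large $d$, about $2d$ policies give regret $BH^2$, about $3d$ give $BH$, and about $5d$ give $B\sqrt H$.
- **The number of policies.** We determine it up to an absolute constant, jointly in $d$, $K$, $H$ and the target regret (Theorem 6.2).

**Notation.** We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. For distributions $p,q$, let $h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. The total variation distance satisfies $h^2/2\le\mathrm{TV}\le h$. The notation $\tilde O$ hides logarithmic factors.

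## 2 Related Work

**Online learning in SSP.** Tarbouriech et al. (2021) obtained minimax regret in the tabular case. For linear mixtures, Chen et al. (2022) gave a reduction to finite horizon, and Di et al. (2023) proved regret $\tilde O(dB\sqrt K+d^2B)$. The latter algorithm applies determinant doubling to logarithmically many matrices. None of these works gives a lower bound on the number of policy changes.

**Limited adaptivity.** Determinant doubling is due to Abbasi-Yadkori et al. (2011). It gives switching bounds logarithmic in $K$ for finite-horizon linear MDPs (Gao et al., 2021; Wang et al., 2021). Doubly logarithmic bounds are known for multi-armed bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016) and tabular finite-horizon MDPs (Qiao et al., 2022).

Two results are closest to ours. Simchi-Levi and Xu (2019) found the regret exponent in $K$ of a multi-armed bandit under a switching budget. Our $\log\log K$ lower bound adapts the grid argument from that line of work. Ruan et al. (2021) proved a nearly logarithmic lower bound on switching for linear bandits, using adversarial contexts at many scales. Our lower bounds in $H$ also use many scales, but they hold within one episode of a fixed environment.

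**Likelihood-based methods.** Our confidence sets follow Zhang (2006) and Liu et al. (2022). Wang et al. (2024) used such sets for horizon-free regret.

## 3 Preliminaries

**Linear mixture SSP.** The state and action sets are finite. Each episode starts at $s_{\rm init}$ and ends at the absorbing, cost-free goal $g$.

**Assumption 3.1.** The kernel is $\mathbb P_{\theta^*}(s'|s,a)=\langle\phi(s'|s,a),\theta^*\rangle$, with $\phi$ known and $\theta^*\in\mathbb R^d$ unknown.

**Assumption 3.2.** Costs are known and lie in $[c_{\min},1]$ outside $g$. The optimal value function satisfies $V^\star\le B$ for a known $B\ge1$, and $H=B/c_{\min}\ge2$.

We identify parameters that give the same kernel. The set $\mathcal B$ of valid parameters is then compact and convex. It has dimension at most $d-1$, because probabilities sum to one.

Let $\Theta=\{\theta\in\mathcal B:V^\star_\theta\le B\}$. This set is compact, since membership means that some $V$ with values in $[0,B]$ dominates its Bellman update. For each $\theta\in\Theta$, fix an optimal stationary deterministic policy $\pi_\theta$.

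**Remark 3.3.** Our upper bounds do not need the norm conditions of Min et al. (2022). Our hard families satisfy them after a change of basis. Choose a basis of maximal determinant among the family's parameters (Awerbuch and Kleinberg, 2004). All parameters then have coordinates in $[-1,1]$, and each coordinate of $\phi$ is a transition kernel.

**Learning objective.** The learner follows a stationary deterministic policy. It may replace that policy after any step, using all observations and its own randomness. The *number of policies* is one plus the number of replacements. The regret $R_K$ is the total cost of $K$ episodes minus $KV^\star(s_{\rm init})$.

We study two worst-case quantities.

- $\mathfrak R_\delta(d,J,H)$ is the least $R$ such that, with at most $J$ policies, one can guarantee $R_1\le RB$ with probability $1-\delta$.
- $J^\star(d,K,H,\Gamma)$ is the least $J$ such that, with at most $J$ policies, one can guarantee $R_K\le\Gamma B\sqrt K$ with probability $0.9$.

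## 4 An Algorithm with Rare Updates

Let $L=3\lceil\log_2(32K)\rceil$. We cut each episode into *segments*. A segment ends when it reaches $g$ or when its cost reaches $LB$. It *fails* if it ends outside $g$. The first segment of an episode is its *opening* segment.

A segment has at most $2LH$ steps and costs at most $(L+1)B$. Let $\mathbb Q^{\pi,s}_\theta$ be its law under policy $\pi$ from state $s$. We omit $s$ when $s=s_{\rm init}$. Applying Markov's inequality to $L/3$ successive stretches, each of cost between $2B$ and $3B$, gives
$$\mathbb Q^{\pi_\theta,s}_\theta(\text{fail})\le\frac1{32K}\qquad\text{for all }\theta\in\Theta\text{ and all }s.\tag{1}$$

**Algorithm 1: RARE (Re-plan After Refutation or Expiry)**

*Input:* an integer $\rho$ and a radius $\beta$. Set $\mathcal C_1=\Theta$. For epochs $j=1,2,\dots$, until $K$ episodes are complete:

1. Let $w^{\rm H}_j$ and $w_j^{\rm TV}$ be the maxima of $h(\mathbb Q^{\pi_\vartheta}_{\theta'},\mathbb Q^{\pi_\vartheta}_{\theta''})$ and $\mathrm{TV}(\mathbb Q^{\pi_\vartheta}_{\theta'},\mathbb Q^{\pi_\vartheta}_{\theta''})$ over $\vartheta,\theta',\theta''\in\mathcal C_j$.
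2. If $w_j^{\rm H}>\rho^{-3/4}$, call the epoch *coarse* and set $w_j=w_j^{\rm H}$. Otherwise call it *fine* and set $w_j=w_j^{\rm TV}$. Let $\vartheta_j$ attain this maximum, and deploy $\pi_j=\pi_{\vartheta_j}$.
3. Run $\pi_j$ until $\rho$ segments have failed (the epoch *stalls*) or $\lceil\rho/w_j\rceil$ opening segments have ended (the epoch *expires*). The latter quota is infinite if $w_j=0$.
4. Let $\mathcal C_{j+1}$ contain those $\theta\in\mathcal C_j$ whose log-likelihood on all data so far is within $\beta$ of the maximum over $\Theta$.

If the confidence set becomes empty, the learner keeps its current policy.

### 4.1 Updating Criteria: Spending a Fixed Regret Budget

Each criterion lets an epoch incur regret $\tilde O(\rho B)$. A stall is strong evidence against $\vartheta_j$, because (1) says that its own policy rarely fails. This criterion ends every epoch in finite time, which is the role of time doubling in LEVIS.

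### 4.2 Planning: Choosing the Most Disputed Policy

Among the policies that may be optimal, RARE runs the one on which the surviving models disagree most. The number $w_j$ then also bounds the disagreement on every policy used later. This is what leads to $\log\log K$.

## 5 Regret Bound of RARE

Throughout, $\Lambda=\log(dKH\rho/\delta)$ and $\beta=C_0d\Lambda$ for a large absolute constant $C_0$.

### 5.1 Upper Bound: Many Episodes

**Theorem 5.1.** Suppose that $\rho\ge\max\{C\Lambda\sqrt K,(Cd\Lambda)^8\}$ for a large absolute constant $C$, and put $\gamma=\rho/\sqrt K$. With probability at least $1-\delta$, RARE completes $K$ episodes using
$$J=O\Big(d\Big[1+\frac{\log H}{\log\rho}+\log\Big(1+\frac{\log K}{\log\gamma}\Big)+\frac{\log d}{\log\gamma}\Big]\Big)$$
policies, and $R_K=O(BJ\rho\log(2K))$.

The smallest admissible $\rho$ gives regret $\tilde O(dB\sqrt K+d^9B)$. If $K\ge H$, it uses $O(d\log\log(4K)+d\log(2d))$ policies.

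### 5.2 Upper Bound: A Fixed Number of Policies

For $J\ge d\ge2$, define
$$e(d,J)=\frac{2(d-1)}{J-d+1}.$$

**Theorem 5.2.** For fixed $J\ge d\ge2$ and $\delta$, we have $\mathfrak R_\delta(d,J,H)=O(H^{e(d,J)}\log^2H)$ as $H\to\infty$.

## 6 Lower Bound

**Theorem 6.1.** Fix $d$, $J$ and $0<\delta<2^{-J}$. If $J<d$, then $\mathfrak R_\delta(d,J,H)=\infty$. If $J\ge d\ge3$ with $d$ odd and $J$ even, then for all large $H$,
$$\mathfrak R_\delta(d,J,H)\ge H^{e(d,J)}/(\log H)^{C_{d,J}}.$$

For other parities and $\delta<2^{-J-1}$, one may round $d$ down and $J$ up. The exponents of the upper and lower bounds therefore both tend to $2/(q-1)$ when $d\to\infty$ and $J/d\to q>1$.

**Theorem 6.2.** There is an absolute constant $C$ such that, for all $d\ge3$, $K\ge1$, $H\ge2$ and $\Gamma\ge(d\log(KH))^C$,
$$J^\star(d,K,H,\Gamma)=\Theta\Big(d+\frac{d\log H}{\log(\Gamma K)}+d\log\Big(1+\frac{\log K}{\log\Gamma}\Big)\Big).$$
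If $H\ge(\Gamma K)^C$, the lower bound $\Omega(d\log H/\log(\Gamma K))$ also holds for randomized stationary policies.

**Remark 6.3.** For fixed $d$, one episode with regret $B\,\mathrm{polylog}(H)$ requires $\Omega(d\log H/\log\log H)$ policies. Here the count of LEVIS is optimal up to the factor $\log\log H$. All our hard instances have constant costs, so this occurs even with unit costs and $B=H$.

## 7 Overview of the Proof Technique

### 7.1 A Master Lemma

Both upper bounds rest on a matrix form of the eluder argument of Russo and Van Roy (2013).

**Lemma 7.1.** Let $M$ be an $m\times m$ matrix of rank at most $n$ with unit diagonal. Suppose that $|M_{ij}|\le U$ for all $i,j$, and that $\sum_{i<j}M_{ij}^2\le1/G$ for every $j$. Then
$$(1+G/2)^m\le(1+Gm^2U^2)^n.$$

### 7.2 Proof Sketch

**Upper bound.** A stalled epoch measures one linear function of the parameter to relative precision about $\rho^{-1/2}$. After normalization, this function is $\tilde O(H)$ on all of $\mathcal B$. If $J$ epochs stall, Lemma 7.1 gives $\rho^{J-d+1}\lesssim H^{2(d-1)}$, up to logarithms.

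In fine epochs, the probabilities of whole trajectories are nearly linear in the parameter. We apply the lemma again, separately on doubly exponential scales of $w_j$, and $H$ no longer appears.

**Lower bound.** We construct a matrix for which Lemma 7.1 is tight and whose large entries are nonnegative. We then turn its rows into a chain of locks. Nonnegativity lets a probability of order $1/H$ depend on the parameter with a slope of nearly constant order. This is the source of the factor 2 in $e(d,J)$.

## 8 Conclusions

Re-planning in linear mixture SSP is doubly logarithmic in the number of episodes but nearly logarithmic in their length. Three questions remain. We do not know the exact exponent when $d$ is even or $J$ is odd. We have no polynomial-time implementation of RARE. Its lower-order regret term is also larger than the $d^2B$ of Di et al. (2023).

## Appendix A: Proof for Upper Bounds

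### A.1 The Good Event

We analyze the first $J_0=\lfloor\rho^{1/3}\rfloor$ epochs and show that the run ends within them. These epochs contain at most $K+\rho^2$ segments and at most $N=2LH(K+\rho^2)$ steps.

Let $P_{\theta,t}=\mathbb P_\theta(\cdot|s_t,a_t)$ and $h_t(\theta)=h(P_{\theta,t},P_{\theta^*,t})$. Define
$$D_j(\theta)=\sum_{\text{steps }t\text{ of epoch }j}h_t^2(\theta),\qquad E_j(\theta)=\sum_{\text{segments of epoch }j}h^2(\mathbb Q_\theta^{\pi_j,s},\mathbb Q_{\theta^*}^{\pi_j,s}),$$
where $s$ is the first state of the segment. We write $\mathbb E_*$ for expectation under $\theta^*$. The next three lemmas are proved in Appendix C.

**Lemma A.1.** With probability at least $1-\delta/3$, the following holds for all $j\le J_0$. We have $\theta^*\in\mathcal C_j$, and every $\theta\in\mathcal C_j$ satisfies $\sum_{i<j}D_i(\theta)\le4\beta$ and $\sum_{i<j}E_i(\theta)\le4\beta$.

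**Lemma A.2.** For one segment, $h^2(\mathbb Q^{\pi,s}_\theta,\mathbb Q^{\pi,s}_{\theta^*})\le27\,\mathbb E_*\min\{1,\sum_th_t^2(\theta)\}$.

**Lemma A.3.** Suppose that $h^2(\mathbb Q^\pi_{\theta_j},\mathbb Q^\pi_{\theta^*})\le\eta\le1/4$ for all $j\in[m]$. For each event $A$, there is a linear function $\ell$ such that for all $j\in[m]$,
$$\big|\mathbb Q^\pi_{\theta_j}(A)-\mathbb Q^\pi_{\theta^*}(A)-\ell(\theta_j-\theta^*)\big|\le C\eta\big(m+\log(1/\eta)\big).$$

We also use two elementary facts. First, write $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$. For $|\psi|\le1$, Cauchy–Schwarz gives
$$\Big|\sum(p-q)\psi\Big|\le h^2(p,q)+2h(p,q)\Big(\sum q\psi^2\Big)^{1/2}.\tag{2}$$

Second, let $X_i\in[0,1]$ be adapted, with conditional means $\mu_i$. Both $\exp\sum(X_i-2\mu_i)$ and $\exp\sum(\mu_i/2-X_i)$ are supermartingales. Hence each inequality in
$$\tfrac12\sum\mu_i-\log(1/\delta')\le\sum X_i\le2\sum\mu_i+\log(1/\delta')\tag{3}$$
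holds at all times with probability at least $1-\delta'$.

In a coarse epoch, one member $\theta_j'$ of the maximizing pair satisfies $h(\mathbb Q^{\pi_j}_{\theta'_j},\mathbb Q^{\pi_j}_{\theta^*})\ge w_j/2$. Both $\theta'_j$ and $\vartheta_j$ are determined when the epoch begins.

Within each epoch, apply (3) to the failure indicators of its segments. Apply it also to the variables $\min\{1,\sum_t h_t^2(\theta)\}$, for $\theta=\vartheta_j$ and, in coarse epochs, $\theta=\theta'_j$. Take $\delta'=\delta/(9J_0)$. The *good event* is that these bounds and Lemma A.1 all hold. It has probability at least $1-2\delta/3$. On it, Lemma A.2 gives
$$D_j(\theta)\ge E_j(\theta)/54-C\Lambda\quad\text{for these choices of }\theta.\tag{4}$$

### A.2 Counting Stalled and Coarse Epochs

Suppose that epoch $j$ stalls, and set $\theta_j=\vartheta_j$. Any two distributions satisfy $q(A)\le2p(A)+2h^2(p,q)$. The epoch has at most $K+\rho$ segments, so (1) and (3) give
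$$\rho\le\frac{4(K+\rho)}{32K}+4E_j(\theta_j)+C\Lambda.$$
Thus $E_j(\theta_j)\ge\rho/8$, and (4) gives $D_j(\theta_j)\ge c\rho$.

Suppose instead that a coarse epoch $j$ expires, and set $\theta_j=\theta'_j$. Then $E_j(\theta_j)\ge\rho w_j/4\ge\rho^{1/4}/4$, so $D_j(\theta_j)\ge c\rho^{1/4}$.

For an epoch $i$ of either kind and each of its steps $t$, define
$$\psi_t=\frac{P_{\theta_i,t}-P_{\theta^*,t}}{P_{\theta_i,t}+P_{\theta^*,t}},\qquad S_i=\sum_{t,s'}(P_{\theta_i,t}-P_{\theta^*,t})\psi_t,$$
with $0/0=0$. Then $|\psi_t|\le1$, $S_i\ge D_i(\theta_i)$, and $S_i\ge\sum_{t,s'}P_{\theta^*,t}\psi_t^2$. Form the matrix indexed by these epochs,
$$M_{ij}=\frac1{S_i}\sum_{t\text{ in epoch }i}\ \sum_{s'}(P_{\theta_j,t}-P_{\theta^*,t})\psi_t.$$
It has unit diagonal. Its rank is at most $d-1$, since each row is linear in $\theta_j-\theta^*$.

By (2) and Cauchy–Schwarz, $|M_{ij}|\le x+2\sqrt x$ with $x=D_i(\theta_j)/S_i$. For $i<j$, Lemma A.1 gives $x\le1$. Therefore
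$$\sum_{i<j}M_{ij}^2\le\frac{36\beta}{\min_iS_i},\qquad|M_{ij}|\le\frac{2\,(\text{length of epoch }i)}{S_i}.\tag{5}$$

Apply Lemma 7.1 with $G=\rho^{1/8}$ and $U=N$. Since $K\le\rho^2$, we have $\log N=O(\log(\rho H))$. So there are $O(d+d\log H/\log\rho)$ such epochs.

### A.3 Counting Fine Epochs

It remains to count fine epochs that expire. If $w_j\le d\rho/K$, the epoch contains at least $K/d$ opening segments. There are at most $d$ such epochs.

For the others, set $G_j=\rho w_j/(C_1\beta)$, where $C_1$ is a large absolute constant. The assumption $\gamma\ge C\Lambda$ gives $\gamma\le G_j\le\rho$. Group these epochs into levels
$$G\le G_j<G^2,\qquad G=\gamma^{2^l},\qquad 0\le l\le\log_2(\log\rho/\log\gamma).$$

Fix a level containing $m\le J_0$ epochs. For each epoch $i$ in it, choose $\theta_i\in\mathcal C_i$ and an event $A_i$ such that $F_{ii}\ge w_i/2$, where
$$F_{ij}=\mathbb Q^{\pi_i}_{\theta_j}(A_i)-\mathbb Q^{\pi_i}_{\theta^*}(A_i).$$

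The sets $\mathcal C_j$ are nested, so $\vartheta_i,\theta_j,\theta^*$ all belong to $\mathcal C_{\min(i,j)}$. That epoch is fine and belongs to the same level. Consequently,
$$h^2(\mathbb Q^{\pi_i}_{\theta_j},\mathbb Q^{\pi_i}_{\theta^*})\le\rho^{-3/2},\qquad |F_{ij}|\le Gw_i.$$
Lemma A.1 also gives $\sum_{i<j}(\rho/w_i)F_{ij}^2\le4\beta$.

By Lemma A.3, there is a matrix of rank at most $d-1$ whose entries are within $\xi=C\rho^{-7/6}$ of those of $F$. Since $w_i\ge C_1\beta/\rho$, its $i$-th diagonal entry is at least $w_i/4$. Divide each row by its diagonal entry and call the result $M$. Then $|M_{ij}|\le5G$. Using $m\xi^2\le C\rho^{-2}$, we also get
$$\sum_{i<j}M_{ij}^2\le32\sum_{i<j}\frac{F_{ij}^2+\xi^2}{w_i^2}\le\frac{C\beta}{\min_i\rho w_i}\le\frac1G.$$

Lemma 7.1 yields $m\le Cd(1+\log m/\log G)$, and hence $m\le Cd(1+\log d/\log G)$. We sum over the levels, using $\log\rho/\log\gamma=1+\log K/(2\log\gamma)$. The total is
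$$O\Big(d+d\log\Big(1+\frac{\log K}{\log\gamma}\Big)+\frac{d\log d}{\log\gamma}\Big).$$

### A.4 Proof of Theorem 5.1

The two counts sum to the claimed bound on $J$. This bound is $O(d\Lambda)$, which is less than $J_0$. Every epoch is finite, so all $K$ episodes end within the epochs we analyzed.

Each non-opening segment follows a failure. These segments therefore cost at most $2LB\rho J$ in total.

For an opening segment in epoch $j$, let $X$ be its cost and let $X^+=X+B\,\mathbf 1\{\text{fail}\}$. Both lie in $[0,2LB]$. Write $\pi^*=\pi_{\theta^*}$. Since $w_j^{\rm TV}\le w_j$,
$$\begin{aligned}
\mathbb E^{\pi_j}_{\theta^*}X&\le V^\star_{\vartheta_j}(s_{\rm init})+2LBw_j\\
&\le\mathbb E^{\pi^*}_{\vartheta_j}X^++2LBw_j\\
&\le\mathbb E^{\pi^*}_{\theta^*}X^++4LBw_j\\
&\le V^\star(s_{\rm init})+B/K+4LBw_j.
\end{aligned}$$
The second inequality compares the optimum under $\vartheta_j$ with following $\pi^*$ for one segment and acting optimally afterwards. The last uses (1).

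Epoch $j$ has at most $\rho/w_j+1$ opening segments. The excess conditional means therefore sum to $O(LB\rho J)$. With probability $1-\delta/3$, Azuma's inequality bounds the remaining fluctuation by $O(LB\sqrt{K\Lambda})=O(LB\rho)$. ∎

### A.5 Proof of Theorem 5.2

Run RARE with $K=1$ and $\rho=\lceil H^{e(d,J)}\log^2H\rceil$, making no replacement after the $J$-th policy. For large $H$, the conditions on $\rho$ hold, $J\le J_0$, and no epoch can expire.

Suppose that the good event holds and all $J$ epochs stall. Each has length $O(\rho H)$ and satisfies $S_i\ge c\rho$. By (5), Lemma 7.1 applies with $G=c\rho/\beta$ and $U=CH$. It gives
$$(G/2)^J\le(2GJ^2U^2)^{d-1}.$$
Hence $\rho\le C_{d,J}\,\beta H^{e(d,J)}$. Since $\beta=O(\log H)$, this is false for large $H$. So the goal is reached within $J$ epochs, at cost $O(J\rho B)$. ∎

## Appendix B: Lower Bound

Every step in this appendix costs $c_{\min}$, so a cost of $RB$ corresponds to $RH$ steps.

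### B.1 Proof of Theorem 6.1

**Fewer than $d$ policies.** Take one non-goal state and $d$ actions. Action $a$ reaches $g$ with probability $\theta_a$, and $\theta$ is a uniformly random standard basis vector. With probability at least $1-J/d$, none of the learner's $J$ policies uses the correct action. For $J<d$, this probability is at least $1/(J+1)>\delta$.

Now let $d=2r+1$ and $J=2m$ with $m>r\ge1$. Constants in the rest of this subsection may depend on $d$ and $J$, and $H\to\infty$. Set
$$W=\lceil\log^2H\rceil,\qquad\omega=1/W,\qquad p=4JW/H,\qquad\tau=(H\omega^{2J+2})^{1/(m-r)}.$$

**Step 1: an extremal matrix.** For $i,j\in[m]$, let
$$M_{ji}=\alpha(j-i)\,\tau^{j-i},\qquad\alpha(k)=\prod_{l=1}^{r-1}\frac{\sin(\pi(k+l)/m)}{\sin(\pi l/m)}.$$
Such sine products are familiar from the trigonometric moment curve. The function $\alpha$ is a linear combination of $r$ exponentials in $k$, so $M$ has rank at most $r$.

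We have $\alpha(0)=1$ and $\alpha(k)>0$ for $1\le k\le m-r$. Moreover, $\alpha(k)=0$ for $-r<k<0$ and for $m-r<k<m$. Thus $M_{jj}=1$ and
$$0\le M_{ji}\le C\tau^{m-r}\quad(i<j),\qquad|M_{ji}|\le C\tau^{-r}\quad(i>j).\tag{6}$$

**Step 2: encoding a secret.** For a string $y$ of signs, let $u(y)=\sum_ky_k\omega^k$. The secret is a uniformly random $z\in\{\pm1\}^J$. Put $u_i=u(z_{\le2i})$ for $i\in[m]$.

For a string $y$ of length $k\in[J]$, set $j=\lceil k/2\rceil$ and define
$$f_y(z)=\omega^{-2k}\Big[\sum_{i=1}^mM_{ji}\big(u_i-u(y)\big)^2-\kappa_y\Big].$$
Here $\kappa_y$ is the value of the partial sum over $i\le j$ when $z$ extends $y$. It does not depend on the extension: for odd $k$, the term $i=j$ equals $\omega^{2k+2}$ for either value of $z_{k+1}$.

Each $f_y$ is affine in the two vectors $M(u_i)_i$ and $M(u_i^2)_i$. These range over a space of total dimension at most $2r$. After adding a constant coordinate, every $f_y$ is linear in a single parameter $\theta(z)\in\mathbb R^d$.

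We evaluate $f_y$ term by term, subtracting from each term its share of $\kappa_y$. If two strings first differ at position $a$, their $u$-values differ by at least $(2-3\omega)\omega^a$.

- For $i<j$, the square $(u_i-u(y))^2$ is smallest when $z_{\le2i}=y_{\le2i}$. By (6), these terms contribute a nonnegative amount. They contribute zero when $z_{<k}=y_{<k}$.
- The term $i=j$ contributes zero if $z$ extends $y$. It contributes $4+O(\omega)$ if the first difference is at position $k$, and at least $4$ if the first difference is earlier.
- The terms $i>j$ contribute at most $\varepsilon:=C\tau^{-r}\omega^{-2J}$ in absolute value. For large $H$, we have $\varepsilon\le\omega$.

It follows that
$$\begin{cases}|f_y(z)|\le\varepsilon&\text{if }z\text{ extends }y,\\ f_y(z)=4+O(\omega)&\text{if }z\text{ and }y\text{ first differ at position }k,\\ f_y(z)\ge3&\text{if }z\text{ does not extend }y.\end{cases}\tag{7}$$
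In all cases, $pf_y\le Cp\,\tau^{m-r}\omega^{-2J}=O(\omega)$.

**Step 3: the SSP.** There is a *hub* for each sign string $v$ of length less than $J$. The empty string is $s_{\rm init}$, and strings of length $J$ are identified with $g$.

At hub $v$, action $a\in\{\pm1\}$ starts a walk on $\{0,\dots,W\}$ at position $1$. The walk is labelled by $y=(v,a)$. Regardless of further actions, it moves up with probability $p(1+f_y(z))$, moves down with probability $2p$, and otherwise stays. Position $0$ is the hub $v$, and position $W$ is the hub $(v,-a)$.

By Step 2, these are valid probabilities and are linear in $\theta(z)$. Call the walk *blocked* if $z$ extends $y$, and *open* otherwise.

An open walk has drift at least $2p$. It ends within $W/(2p)$ expected steps and reaches $W$ with probability at least $1/2$. A blocked walk has drift at most $-p/2$ and ends within $2W/p$ expected steps. Every hub has an open action. Thus, from any state, the goal can be reached within
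$$2W/p+J(2+W/p)\le H$$
expected steps. This verifies Assumption 3.2.

**Step 4: later signs stay hidden.** Let
$$R=\tau^{2r}\omega^{4J+2}\ge H^{e(d,J)}/(\log H)^{C},$$
where we used $2r/(m-r)=e(d,J)$. Observe the learner for $\lfloor RH\rfloor$ steps. Stop earlier if it reaches $g$ or if a blocked walk reaches $W$. Until then, it visits only hubs that are prefixes of $z$.

Define a reference process by replacing $f_y$ with $0$ in blocked walks and with $4$ in open walks. Replacing $f$ with $\bar f$ contributes at most $Cp(f-\bar f)^2$ per step to the Kullback–Leibler divergence. The reference process spends at most $JW/p$ expected steps in open walks, because a hub is never revisited once passed. By (7) and the chain rule,
$$\mathrm{KL}(\text{reference}\,\|\,\text{true})\le CRHp\,\varepsilon^2+CJW\omega^2=O(\omega).$$
By Pinsker's inequality, the two processes are at total variation distance $o(1)$.

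In the reference process, a blocked walk ever reaches $W$ with probability at most $RH\,2^{1-W}=o(1)$. The history on first arrival at hub $z_{<k}$ is independent of $z_k$. The first action there is therefore blocked with conditional probability $1/2$. With probability at least $2^{-J}$, this happens at every hub that the learner reaches.

Unless a blocked walk succeeds, leaving each hub then requires two different actions at that hub, and so a policy replacement. Reaching $g$ requires $J$ replacements, that is, $J+1$ policies.

Thus, for some $z$, a learner with $J$ policies takes more than $RH$ steps with probability at least $2^{-J}-o(1)>\delta$. Its regret then exceeds $(R-1)B$. ∎

### B.2 Proof of Theorem 6.2

For the upper bound, take $\rho=\lceil\sqrt{\Gamma K}\rceil$ and $\delta=0.1$ in Theorem 5.1. The assumption on $\Gamma$ implies the conditions on $\rho$, and gives $\log d\le\log\gamma$. The regret is at most $Cd\Lambda^2B\sqrt{\Gamma K}\le\Gamma B\sqrt K$.

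The first instance of Appendix B.1 gives $J^\star\ge0.9d$. It remains to prove the other two terms up to an additive $O(d)$.

**The term in $H$.** Here policies may be randomized. The regret guarantee forces the first episode to end within $RH$ steps, where $R=2\Gamma K$. For a large constant $C$, set
$$A=\lceil C(R+d\log H)\rceil,\qquad\omega=A^{-4},\qquad q=\Big\lfloor\frac{\log H}{16\log A}\Big\rfloor.$$
We may assume $q\ge1$.

Place $\lfloor(d-1)/2\rfloor$ blocks in series, each containing $q$ hubs. Let $m\le d\log H$ be the total number of hubs. Each block has independent uniform digits $z_1,\dots,z_q\in\{0,\dots,A-1\}$. It contributes the coordinates $u=\sum_kz_k\omega^k$ and $u^2$ to the parameter, which also has one constant coordinate.

At the $k$-th hub of a block, an action guesses the first $k$ digits, giving a number $a=\sum_{i\le k}a_i\omega^i$. The agent advances with probability $\omega^{2k+1}$. With probability $(u-a)^2$, it takes a detour of $\lfloor H/4\rfloor$ steps back to the same hub. Otherwise it stays.

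Let $\bar u=\sum_{i\le k}z_i\omega^i$, so that $|u-\bar u|\le A\omega^{k+1}$. With correct guesses, each hub takes at most $A^{12q}\le H/A^4$ expected steps and $A^{-2}$ expected detours. The goal is thus reachable from any state within $H/4+2mH/A^2\le H$ expected steps.

Define a reference process by replacing $u$ with $\bar u$ at each hub. The detour probability changes by at most
$$2|\bar u-a|A\omega^{k+1}+A^2\omega^{2k+2}\le\frac2A\big[(\bar u-a)^2+\omega^{2k+1}\big].$$
The bracket is the reference probability of leaving the hub. In $RH$ steps there are at most $8R+1$ detours and $m$ advances. The processes can therefore be coupled to agree except with probability $2(m+8R+1)/A\le0.1$.

In the reference process, the policy used on first arrival at a hub is independent of that hub's new digit. Except with probability $m/A\le0.1$, each of these policies gives the correct guess probability at most $1/2$.

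Every wrong guess satisfies $|\bar u-a|\ge\omega^k/2$. While such a policy remains in use at its hub, advancing is at most $8\omega$ times as likely as taking a detour. The probability of any such advance is at most $8\omega(8R+1)\le0.1$.

So with probability at least $0.7$, finishing within $RH$ steps requires a replacement at every hub. Hence $J^\star>m$. Since $\log A=O(\log(\Gamma K))$, this proves the term in $H$ and the claim about randomized policies.

**The term in $K$.** Give $s_{\rm init}$ a total of $d-1$ actions. Action $a$ reaches $g$ with probability $\theta_a$. Otherwise it enters a deterministic path of $\lfloor H/2\rfloor$ steps to $g$. Each episode is then one round of a Bernoulli bandit, in which a failure costs between $B/4$ and $B/2$.

By Chebyshev's inequality, the regret guarantee implies that, with probability at least $0.89$,
$$\sum_{k\le K}\big(\max_a\theta_a-\theta_{a_k}\big)\le9\Gamma\sqrt K.\tag{8}$$

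Put $X=360\Gamma\sqrt K$, $t_0=1$ and $t_{i+1}=\lfloor X\sqrt{t_i}\rfloor$. Since $t_i\le X^{2-2^{1-i}}$, the number $I$ of intervals $(t_i,t_{i+1}]$ contained in $[K]$ satisfies
$$I\ge\Big\lfloor\log_2\Big(1+\frac{\log K}{2\log(360\Gamma)}\Big)\Big\rfloor.$$

Fix one such interval and an action $a$. Let $F$ be the event that $a$ is never played in the interval. In the null instance, all means equal $1/2$. In the alternative, the mean of $a$ is raised by $1/(10\sqrt{t_i})$.

The interval has length at least $X\sqrt{t_i}/2$. Under the alternative, $F$ therefore violates (8) and has probability at most $0.11$. The event $F$ depends on the outcomes of $a$ only through the first $t_i$ of them. Pinsker's inequality then bounds its null probability by $0.11+0.15=0.26$.

By Markov's inequality, with null probability at least $0.35$, at least $0.6(d-1)I$ action–interval pairs are played. This requires at least
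$$0.6(d-1)I-I\ge0.1(d-1)I$$
replacements, which proves the last term. ∎

## Appendix C: Lemmas for the Upper Bounds

### C.1 Proof of Lemma 7.1

Factor $M_{ij}=\langle x_i,y_j\rangle$ in dimension $\operatorname{rank}M$, normalized so that $\sum_jy_jy_j^\top=I$. Then $\|y_j\|\le1$ and $\|x_i\|^2=\sum_jM_{ij}^2\le mU^2$.

Let $\Sigma_j=I/G+\sum_{i<j}x_ix_i^\top$. We have $y_j^\top\Sigma_jy_j\le2/G$ and $\langle x_j,y_j\rangle=1$. Cauchy–Schwarz gives $x_j^\top\Sigma_j^{-1}x_j\ge G/2$. Hence
$$(1+G/2)^m\le\frac{\det\Sigma_{m+1}}{\det\Sigma_1}\le(1+Gm^2U^2)^n.\qquad∎$$

### C.2 Proof of Lemma A.1

We use the shrinking argument of Blum and Kalai (1999). By John's theorem, choose affine coordinates in which $\mathcal B$ contains the unit ball and lies in the ball of radius $d$. Let $\mathcal N\subset\mathcal B$ be a $1/N$-net of size at most $(3dN)^d$.

For each $\theta$, the set $(1-1/N)\theta+\mathcal B/N$ contains a ball of radius $1/N$. It therefore contains some $\tilde\theta\in\mathcal N$. This point satisfies $\mathbb P_{\tilde\theta}\ge(1-1/N)\mathbb P_\theta$ entrywise.

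Regard either steps or segments as the observations. Let $\lambda(\theta)$ be the log-likelihood ratio of $\theta$ against $\theta^*$. Let $S(\theta)$ be the accumulated squared Hellinger distance between their conditional laws.

Since $\sum\sqrt{pq}=1-h^2(p,q)/2$, the process $\exp((\lambda(\tilde\theta)+S(\tilde\theta))/2)$ is a supermartingale. Apply Ville's inequality with a union bound over $\mathcal N$ and the two kinds of observation. With probability at least $1-\delta/3$, we have at all times
$$\lambda(\tilde\theta)+S(\tilde\theta)\le2\log(6|\mathcal N|/\delta)\qquad\text{for all }\tilde\theta\in\mathcal N.$$

During the first $J_0$ epochs, the entrywise bound gives $\lambda(\theta)\le\lambda(\tilde\theta)+2$. It also shows that the squared Hellinger distances between $\theta$ and $\tilde\theta$ sum to at most $2$. So $S(\theta)\le2S(\tilde\theta)+4$, and
$$\lambda(\theta)+S(\theta)/2\le2\log(6|\mathcal N|/\delta)+4\le\beta\qquad\text{for all }\theta\in\Theta.$$
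In particular, $\theta^*$ is never removed. Every surviving $\theta$ has $\lambda(\theta)\ge-\beta$, and hence $S(\theta)\le4\beta$. ∎

### C.3 Proof of Lemma A.2

This is a truncated form of Hellinger subadditivity (Jayram, 2009). Cut the segment just before the step that would make $\sum_th_t^2(\theta)$ exceed $1$. Let $Y\le1$ be the resulting sum and $Z$ the resulting likelihood ratio. Let $\bar h$ be the Hellinger distance between the two laws of the cut segment.

Put $\Pi=\prod_t(1-h_t^2(\theta)/2)$, so that $\Pi\ge1-Y/2\ge1/2$. The variable $\sqrt Z/\Pi$ is the final value of a martingale of mean one. Therefore
$$\frac{\bar h^2}2=\mathbb E_*\Big[\frac{\sqrt Z}{\Pi}(1-\Pi)\Big]\le\mathbb E_*[\sqrt Z\,Y]\le\mathbb E_*Y+\bar h\sqrt{\mathbb E_*Y}.$$
It follows that $\bar h^2\le8\,\mathbb E_*Y$.

Let $b$ be the probability of a cut under $\theta^*$. Under $\theta$, this probability is at most $2b+2\bar h^2$. The squared distance between the full laws is at most $\bar h^2$ plus these two probabilities. It is thus at most $24\,\mathbb E_*Y+3b$. Both $\mathbb E_*Y$ and $b$ are at most $\mathbb E_*\min\{1,\sum_th_t^2(\theta)\}$. ∎

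### C.4 Proof of Lemma A.3

Write $\mathbb Q_j$ and $\mathbb Q_*$ for the segment laws. Let $Z^j_t$ be their likelihood ratio after $t$ steps, set to $\infty$ on histories impossible under $\theta^*$. For $0<x\le1/2$,
$$\mathbb Q_*\big(\max_t|Z_t^j-1|>x\big)\le C\eta/x^2.\tag{9}$$
Indeed, the event $F$ that the first exit is upward satisfies $\mathbb Q_j(F)\ge(1+x)\mathbb Q_*(F)$. It also satisfies $(\sqrt{\mathbb Q_j(F)}-\sqrt{\mathbb Q_*(F)})^2\le\eta$. Downward exits are handled in the same way.

Let $\sigma$ be the first time that $|Z_t^j-1|>1/2$ for some $j$, or the end of the segment if there is no such time. By (9), an exit has probability at most $Cm\eta$ under $\mathbb Q_*$. The Hellinger bound then gives the same estimate under each $\mathbb Q_j$.

For any history of length $t$, let $a_t$ be the probability of $A$ when that history is continued under $\theta^*$. Write $a_t(s')$ for its value when step $t$ leads to $s'$. Define
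$$b_t(\theta)=\sum_{s'}(P_{\theta,t}-P_{\theta^*,t})(s')\,a_t(s'),\qquad\ell(\theta-\theta^*)=\mathbb E_*\sum_{t\le\sigma}b_t(\theta).$$
The function $\ell$ is linear.

Fix $j$, and abbreviate $Z_t=Z_t^j$, $b_t=b_t(\theta_j)$ and $h_t=h_t(\theta_j)$. Telescoping and changing measure give
$$\mathbb E_{\mathbb Q_j}a_\sigma-\mathbb Q_*(A)=\mathbb E_*\sum_{t\le\sigma}Z_{t-1}b_t.$$
Also $|\mathbb Q_j(A)-\mathbb E_{\mathbb Q_j}a_\sigma|\le Cm\eta$. It remains to bound $\mathbb E_*\sum_{t\le\sigma}|Z_{t-1}-1||b_t|$.

Let $v_t$ be the conditional variance of $a_t$ under $\theta^*$. Applying (2) with $\psi=a_t-a_{t-1}$ gives $|b_t|\le h_t^2+2h_t\sqrt{v_t}$. Next,
$$1-\frac\eta2\le\mathbb E_*\sqrt{Z_\sigma}=1-\frac12\mathbb E_*\sum_{t\le\sigma}\sqrt{Z_{t-1}}\,h_t^2,$$
so $\mathbb E_*\sum_{t\le\sigma}h_t^2\le2\eta$.

The process $Y_t=\max_{k\le\min(t,\sigma)}(Z_{k-1}-1)^2$ is predictable, nondecreasing and at most $1/4$. Since $a_t$ is a martingale in $[0,1]$, its conditional remaining variance is always at most $1$. Summing by parts and integrating (9), we obtain
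$$\mathbb E_*\sum_{t\le\sigma}(Z_{t-1}-1)^2v_t\le\mathbb E_*Y_\sigma\le C\eta\log(1/\eta).$$
Cauchy–Schwarz now bounds the remaining error by $C\eta\sqrt{\log(1/\eta)}$. ∎
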